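\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}
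\DeclareMathOperator{\KL}{KL}

\title{Linear Bandits on Polytopes at the Rate of Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-regret of linear bandits on a convex body in $\R^n$ is known to drop from $\tilde\cO(n\sqrt T)$ to $\tilde\cO(\sqrt{nT})$ when the body has few vertices or a suitably curved boundary. We show that neither is needed. Every centrally symmetric strongly convex body is within a factor $1-\epsilon$ of a polytope whose pseudo-regret is $\cO(\sqrt{nT\ln(n/\epsilon)})$ at every horizon $T$. For the Euclidean ball the polytope is explicit: its vertices are the centered and normalized points of an integer grid. What such polytopes do need is a very large number of facets. For $T\ge n^4$, we prove that an adaptive adversary forces, on any symmetric body, a pseudo-regret of order at least $\sqrt{nT/\ln n}$ times the volume ratio of the body. As a consequence, the best rate on a symmetric polytope with $F\le 2^n$ facets is $n\sqrt{T/\ln F}$, up to a factor $\cO(\sqrt{\ln n})$.
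\end{abstract}

\section{Introduction}
We study the \emph{linear bandit problem} on a convex body $\cK\subset\R^n$, $n\ge2$, that is symmetric about the origin. In round $t\le T$, a player picks $a_t\in\cK$ while an adversary, who knows the earlier rounds, picks $c_t$ in the polar body $\cK^\circ$. The player pays $\ip{c_t}{a_t}\in[-1,1]$ and learns nothing else. Its performance is measured by
\begin{equation}\tag{Pseudo-Regret}
\bar R_T(\cK)\triangleq\max_{a\in\cK}\ \E\sum_{t=1}^T\ip{c_t}{a_t-a},
\end{equation}
and we write $R_T^*(\cK)$ for the infimum over players of the supremum over adversaries of $\bar R_T(\cK)$.

In general $R^*_T(\cK)=\tilde\cO(n\sqrt T)$, and this cannot be improved \cite{DHK07,BCK12,Sha15}. Kerdreux, Roux, d'Aspremont and Pokutta \cite{KRAP21} identified strong convexity as a geometric reason for the better rate $\tilde\cO(\sqrt{nT})$. They obtained it on smooth strongly convex bodies that lie between a Euclidean ball and a cube of comparable radii. In their conclusion, they relate this to Frank--Wolfe methods, where curved sets have a better dimension dependency than polytopes.

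Our goal is to find out how far the rate $\sqrt{nT}$ extends to sets with no curvature at all. Take a polytope with $N$ vertices within a factor $1-\epsilon\ge1/2$ of the Euclidean ball. Treating it as a ball costs an additional $\epsilon T$. Treating it as a finite set gives $\sqrt{nT\ln N}$, which is at least of order $n\sqrt T$ because $N$ is exponential in $n$. Once the horizon is long enough for the facets to matter, both arguments lose the factor $\sqrt n$. We show that well-chosen polytopes keep it at all horizons, and we determine how many facets this takes.

\paragraph{Related Work.}
Bubeck, Cesa-Bianchi and Kakade \cite{BCK12} proved $R_T^*\le3\sqrt{nT\ln T}$ on the Euclidean ball, and
\begin{equation}\label{eq:exp2}\tag{Exp2}
R_T^*(\cP)\le2\sqrt{3nT\ln N}\quad\text{for a polytope $\cP$ with $N$ vertices.}
\end{equation}
The first bound was extended to $\ell_p$ balls with $1<p\le2$ in \cite{BCL18}, and then to the bodies of \cite{KRAP21}. On the ball, a high-probability version is in \cite{May26} and a lower bound that matches up to logarithms is in \cite{JBIC26}. Recent refinements of \eqref{eq:exp2} retain the factor $\sqrt{\ln N}$ \cite{DG26}. Luo, Zhang, Zhao and Zhou \cite{LZZZ22} run exponential weights over many learners for curved sets, at a cost logarithmic in the number of learners. Our algorithm also mixes these two mechanisms, but it does not pay for the total number of vertices.

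The closest lower bound is due to Shamir \cite{Sha15}. He proved that a cylinder has regret of order $n\sqrt T$, argued that a ball with a cap removed does too, and suggested that the argument may extend to any domain with a flat piece of boundary facing the origin. Our upper bounds rule out an extension of that generality. Our lower bound gives one that does hold: up to logarithms, every symmetric polytope with polynomially many facets is as hard as the cube. We know of no earlier $\sqrt{nT}\,\mathrm{polylog}(n)$ bound, valid for all $T$, on polytopes close to the ball, and of no earlier lower bound in terms of facets or volume ratio.

\paragraph{Contribution.}
We prove three results.
\begin{enumerate}
\item Every $\alpha$-strongly convex body is within a factor $1-\epsilon$ of a polytope with pseudo-regret $\cO\big(\sqrt{\alpha^{-1}nT\ln(n/(\alpha\epsilon))}\big)$ for all $T$ (Theorem \ref{th:approx}). The bound has no term $\epsilon T$ and no factor $\ln T$.
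\item We give explicit examples (Theorem \ref{th:explicit}). The simplest is obtained by centering and normalizing the nonconstant vectors of $\{0,1\}^{n+1}$. It has $2^{n+1}-2$ vertices and pseudo-regret $\cO(\sqrt{nT}\ln n)$. Larger alphabets approximate the ball to any accuracy.
\item We bound $R_T^*$ from below by the volume ratio (Theorem \ref{th:lower}). This shows that the rate $\sqrt{nT}$ above is optimal up to logarithms, and it gives the trade-off $n\sqrt{T/\ln F}$ between pseudo-regret and number of facets (Corollary \ref{cor:facets}).
\end{enumerate}

\paragraph{Outline.}
Section \ref{sec:prelim} introduces the condition that replaces strong convexity. Section \ref{ssec:algo} turns it into an algorithm. Section \ref{ssec:main} contains the main results, and Section \ref{ssec:tech} the lemmas they use. Appendix \ref{app} collects the estimates that rely on strong convexity.

\paragraph{Notations.}
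We write $|\cdot|$ for the Euclidean norm, $\cB$ for its unit ball, $\|\cdot\|_\cK$ for the gauge of $\cK$ and $\sigma_\cK$ for its support function. All bodies and polytopes are symmetric about the origin. Note that $R_T^*$ is invariant under invertible linear maps. The Dirac mass at $x$ is $\delta_x$, and $S(\pi)\triangleq\int xx^\top d\pi(x)$ for a measure $\pi$. The vector $G$ is standard Gaussian. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}
We first recall the curvature assumption of \cite{KRAP21} and three classical facts. We then state our own condition.

\begin{definition}[Set Strong Convexity]
A body $\cK$ is $\alpha$-strongly convex if it contains $\gamma x+(1-\gamma)y+\frac\alpha2\gamma(1-\gamma)\|x-y\|_\cK^2\,z$ whenever $x,y,z\in\cK$ and $\gamma\in[0,1]$.
\end{definition}

We only use the case $\gamma=1/2$, which forces $\alpha\le2$ and reads
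\begin{equation}\label{eq:midpoint}
\big\|\tfrac{x+y}2\big\|_\cK\le1-\tfrac\alpha8\|x-y\|_\cK^2\qquad\text{for }x,y\in\cK.
\end{equation}
A body is in \emph{John position} if $\cB$ is its inscribed ellipsoid of largest volume. Every body has a linear image $\cK$ in this position, and its \emph{volume ratio} is $\vr(\cK)\triangleq(\vol\cK/\vol\cB)^{1/n}\ge1$.

\begin{lemma}[Classical Facts]\label{lem:facts}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (John, see \cite{Bal97}.) If $\cK$ is in John position, then $\cK\subset\sqrt n\,\cB$, and there are finitely many unit vectors $u_j\in\cK^\circ$ and probabilities $p_j$ with $\sum_jp_ju_ju_j^\top=I/n$.
\item (Vapnik--Chervonenkis, see \cite[Theorem 5.1]{BBL05}.) Let $X_1,\dots,X_N$, $N\ge2$, be independent with law $\mu$ on $\R^n$. With probability at least $3/4$, every open or closed halfspace $H$ satisfies
\[
\tfrac12N\mu(H)-Cn\ln N\le\#\{i:X_i\in H\}\le2N\mu(H)+Cn\ln N.
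\]
\item (Gr\"unbaum, see \cite{LV07}.) If a real random variable $Y$ has mean zero and a log-concave density, then $y\mapsto\mathbb P(Y\ge y)$ is log-concave and $1/e\le\mathbb P(Y\ge0)\le1-1/e$.
\end{enumerate}
\end{lemma}

The algorithms of \cite{AR09,BCK12,KRAP21} represent an interior point $x$ by the boundary point $x/\|x\|_\cK$, played with probability $\|x\|_\cK$. The remaining probability is available for exploration. We keep this idea, but we apply it to a smooth function that is allowed to ignore a few vertices in each direction.

\begin{definition}[Potential]\label{def:potential}
Let $\cP=\conv(V)$ with $V$ finite. Let $r>0$, $\kappa\ge n$ and $\ell\ge\ln(4\kappa)$, and assume $r\cB\subset\cP\subset r\sqrt\kappa\,\cB$. A convex $C^2$ function $\Phi:\R^n\to\R$ is a $(\kappa,\ell)$-\emph{potential} for $\cP$ if there are nonnegative measures $\pi_\theta$ on $\cP$ and matrices $M_\theta\succeq0$, measurable in $\theta$, such that for all $\theta\in\R^n$:
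\begin{enumerate}[label=(\alph*)]
\item $\nabla\Phi(\theta)=\int x\,d\pi_\theta(x)$, and the \emph{free mass} $\rho_\theta\triangleq1-\pi_\theta(\cP)$ is at least $e^{-\ell}$;
\item $\nabla^2\Phi(\theta)\preceq2S(\pi_\theta)+M_\theta$ and $\tr M_\theta\le\kappa r^2\rho_\theta$;
\item $\Phi(0)\le\ell$, and at most $e^\ell$ points $v\in V$ satisfy $\ip v\theta>\Phi(\theta)$.
\end{enumerate}
\end{definition}

Replacing $\cP$ by $\cP/r$ and $\Phi$ by $\Phi(\cdot/r)$ reduces to $r=1$. Both of our potentials come from the following dual form of a logarithmic barrier.

\begin{lemma}[Partial Minimization]\label{lem:partial}
Let $\Psi(\theta,s)$ be smooth and jointly convex on $\R^n\times(0,\infty)$. Assume that for each $\theta$, $\Psi(\theta,s)-\ln s\to\infty$ as $s\to0$ and as $s\to\infty$. Then $\Phi(\theta)=\min_s\{\Psi(\theta,s)-\ln s\}$ is smooth and convex, and at the unique minimizer $s=s(\theta)$,
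\[
\partial_s\Psi=1/s,\qquad\nabla\Phi=\nabla_\theta\Psi,\qquad\nabla^2\Phi\preceq\nabla^2_\theta\Psi.
\]
\end{lemma}
\begin{proof}
The second derivative in $s$ is at least $1/s^2$, so $s(\theta)$ is unique, and it is smooth by the implicit function theorem. Partial minimization preserves convexity. The last two relations hold because $\Psi(\cdot,s)-\ln s$ touches $\Phi$ from above at $\theta$.
\end{proof}

\section{Pseudo-Regret Bounds of Linear Bandits on Polytopes}
We first show that a potential yields an algorithm. We then construct the potentials and prove the lower bound. The technical lemmas are deferred to Section \ref{ssec:tech}.

\subsection{From a Potential to a Bandit Algorithm}\label{ssec:algo}
Let $\Phi$ be a $(\kappa,\ell)$-potential with $r=1$. We smooth it with Gaussian noise, as in \cite{ALST14}. Put $\tau=\sqrt{\ell/\kappa}$ and let a bar denote the average over $\theta+\tau G$. Thus $\bar\Phi(\theta)=\E\,\Phi(\theta+\tau G)\ge\Phi(\theta)$, and $\bar\pi_\theta,\bar\rho_\theta,\bar M_\theta$ are defined likewise. Next we add back the ignored vertices. Set
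\[
\delta=e^{-3\ell},\qquad r_v(\theta)=\ip v\theta-\bar\Phi(\theta),\qquad A(\theta)=\{v\in V:r_v(\theta)>0\},
\]
so that $|A(\theta)|\le e^\ell$, and define
\begin{equation}\label{eq:W}\tag{Weight}
W(\theta)\triangleq e^{\bar\Phi(\theta)}\Big(1+2\delta\sum_{v\in A(\theta)}\big(\cosh r_v(\theta)-1\big)\Big).
\end{equation}
Let $p_v=2\delta\sinh r_v(\theta)$ for $v\in A(\theta)$ and $p_v=0$ otherwise. Let $p_*=1-2\delta\sum_{v\in A(\theta)}(1-e^{-r_v(\theta)})$, which lies in $[\frac12,1]$. Since $p_*+\sum_vp_v=We^{-\bar\Phi}$, the measure
\begin{equation}\label{eq:nu}
\nu_\theta\triangleq\frac{e^{\bar\Phi(\theta)}}{W(\theta)}\Big(p_*\bar\pi_\theta+\sum_vp_v\delta_v\Big)\quad\text{has free mass}\quad\lambda_\theta\triangleq1-\nu_\theta(\cP)=\frac{e^{\bar\Phi(\theta)}}{W(\theta)}\,p_*\bar\rho_\theta.
\end{equation}

Algorithm \ref{algo} samples from $\nu_\theta$ and spends the free mass on random sign vectors. These return losses of typical size at most $1/\sqrt n$, so the least squares estimator can give them weight $n$.

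\medskip
\begin{algorithm}[H]
\KwIn{$\eta>0$, $\gamma\in(0,1/2]$, a potential for $\cP$ with $r=1$.}
$\theta_1\gets0$.\\
\For{$t\gets1,\dots,T$}{
$q_t\gets\gamma+(1-\gamma)\lambda_{\theta_t}$ and $Q_t\gets(1-\gamma)S(\nu_{\theta_t})+q_tI$.\\
With probability $1-q_t$, draw $a_t$ from the normalization of $\nu_{\theta_t}$ and set $w_t\gets1$.\\
Otherwise, draw $\xi_t$ uniformly in $\{-1,1\}^n$ and set $a_t\gets\xi_t/\sqrt n$, $w_t\gets n$.\\
Play $a_t$ and set $\tilde c_t\gets w_t\ip{c_t}{a_t}\,Q_t^{-1}a_t$.\\
$\theta_{t+1}\gets\theta_t-\eta\tilde c_t$.
}
\caption{Linear Bandit on a Polytope with a Potential}\label{algo}
\end{algorithm}

\begin{proposition}[Potentials Bound the Pseudo-Regret]\label{prop:regret}
If $\cP$ has a $(\kappa,\ell)$-potential, then $R_T^*(\cP)\le C\sqrt{\kappa\ell T}$ for all $T\ge1$.
\end{proposition}
\begin{proof}
For $T\le4\kappa\ell$ the trivial bound $2T$ suffices. Otherwise, run Algorithm \ref{algo} with $\eta=\sqrt{\ell/(\kappa T)}$ and $\gamma=\eta\kappa\le1/2$. Write $\E_t$ for the expectation given the past and $c_t$. We have $\E_t[w_ta_ta_t^\top]=Q_t$, hence $\E_t\tilde c_t=c_t$. Also $\E_ta_t=(1-\gamma)x_t$, where $x_t=\int x\,d\nu_{\theta_t}\in\cP$.

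Let $D_t=\sqrt\kappa\,\eta|\tilde c_t|$. Since $Q_t\succeq\gamma I$, we have $D_t\le1$ in the first branch and $D_t\le|Y|$ in the second, where $Y=\ip{c_t}{\xi_t}$. The inclusion $\cB\subset\cP$ gives $|c_t|\le1$, so $Y$ is $1$-sub-Gaussian. For a unit vector $u$, Cauchy--Schwarz gives
\[
\E\big[e^{4|Y|}Y^2\ip u{\xi_t}^2\big]\le\big(3\,\E[e^{8|Y|}Y^4]\big)^{1/2}\le C.
\]
Therefore
\[
\E_t\big[e^{4D_t}\tilde c_t\tilde c_t^\top\big]\preceq Q_t^{-1}\big(e^4(1-\gamma)S(\nu_{\theta_t})+Cq_tI\big)Q_t^{-1}\preceq CQ_t^{-1}.
\]
We have both $Q_t\succeq\frac12S(\nu_{\theta_t})$ and $Q_t\succeq\lambda_{\theta_t}I$. Lemma \ref{lem:onestep} with $\Delta=-\eta\tilde c_t$ thus yields
\[
\E_t\ln W(\theta_{t+1})-\ln W(\theta_t)\le-\eta\ip{c_t}{x_t}+C\eta^2(8n+7\kappa).
\]
By the same lemma, $\ln W(\theta_{T+1})-\ln W(0)\ge\ip a{\theta_{T+1}}-5\ell$ for every $a\in\cP$. Summing over $t$ and taking expectations gives $\bar R_T(\cP)\le\gamma T+5\ell/\eta+C\eta\kappa T\le C\sqrt{\kappa\ell T}$.
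\end{proof}

\subsection{Main Results}\label{ssec:main}
Our first polytope is random. We compare it with a level set of the Cram\'er transform of the sampling law, an idea that goes back to \cite{DFM92}. The same transform underlies the entropic barrier of \cite{BE15}.

\begin{theorem}[Polytopes Close to a Strongly Convex Set]\label{th:approx}
Let $\cK\subset\R^n$ be $\alpha$-strongly convex and $0<\epsilon\le1/2$. There is a polytope $\cP$ with $(1-\epsilon)\cK\subset\cP\subset\cK$ such that
\[
R_T^*(\cP)\le C\sqrt{\frac{nT}\alpha\ln\frac n{\alpha\epsilon}}\qquad\text{for all }T\ge1.
\]
\end{theorem}
\begin{proof}
Put $\cK$ in John position. Let $\beta=C_0n/(\alpha\epsilon^2)$ with $C_0$ a large absolute constant, so that $\omega\triangleq\sqrt{n/\beta}\le\epsilon/4$. Let $X$ have the law $\mu$ with density proportional to $\exp(-\frac\beta2\|x\|_\cK^2)$, and define
\begin{equation}\label{eq:cramer}
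\Lambda(\xi)=\tfrac1\beta\ln\E e^{\beta\ip\xi X},\qquad g(x)=\sup_\xi\{\ip\xi x-\Lambda(\xi)\},\qquad\cZ=\{g\le\tfrac12\}.
\end{equation}
The properties of these objects are proved in Lemma \ref{lem:cramer}.

\emph{The polytope.} Draw $N=\lceil\beta^3e^{\beta/2}\rceil$ independent points $X_i$ from $\mu$. By Lemma \ref{lem:cramer}(ii), the probability that one of them lies outside $(1+2\omega)\cK$ is at most
\[
Ne^{-\beta(1+\omega)^2/2}\le2\beta^3e^{-\sqrt\beta}\le1/4.
\]
Fix a sample that lies in $(1+2\omega)\cK$ and satisfies Lemma \ref{lem:facts}(ii). Let $V=\{\pm X_i\}$ and $\cP=\conv(V)$. By Lemma \ref{lem:cramer}(iv), each halfspace $H=\{y:\ip\theta y\ge\sigma_\cZ(\theta)\}$ has $N\mu(H)\ge\beta^2\sqrt{\alpha\beta}/C$. Since $n\ln N\le\beta^2$ and $\alpha\beta\ge C_0$, it contains a sample point. Hence
\begin{equation}\label{eq:sandwich}
(1-\omega)\cK\subset\cZ\subset\cP\subset(1+2\omega)\cK.
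\end{equation}

\emph{The potential.} Define
\[
\Phi(\theta)=\ln\beta+\min_{s>0}\Big\{s\Lambda(\theta/s)+s\big(\tfrac12-\tfrac1\beta\big)-\ln s\Big\}.
\]
Lemma \ref{lem:partial} applies because $\Lambda$ is smooth, convex and nonnegative. At the minimizer $s$, the point $x=\nabla\Phi(\theta)=\nabla\Lambda(\theta/s)$ satisfies
\[
g(x)=\tfrac12-8\rho,\qquad\text{where }\rho\triangleq\tfrac18\big(\tfrac1\beta+\tfrac1s\big).
\]
As $g\ge0$, we have $\rho\le1/16$. As $x\in\cZ$, we have $\|x\|_\cK\le5/4$. So $x'=x/(1-\rho)$ lies in $2\cK$ and $\|x'-x\|_\cK\le4\rho/3$. Lemma \ref{lem:cramer}(iii) gives $g(x')\le1/2$, hence $x'\in\cP$.

Take $\pi_\theta=(1-\rho)\delta_{x'}$ and $M_\theta=\nabla^2\Lambda(\theta/s)/s\succeq\nabla^2\Phi(\theta)$. The free mass is $\rho\ge1/(8\beta)$, and Lemma \ref{lem:cramer}(i) gives $\tr M_\theta\le8n/(\alpha s)\le64n\rho/\alpha$.

\emph{The ignored vertices.} Markov's inequality for $e^{\beta\ip\theta X/s}$ gives
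\[
\mu\{y:\ip\theta y>\Phi(\theta)\}\le\exp\Big(-\frac\beta2+1+\frac\beta s\ln\frac s\beta\Big)\le e^{2-\beta/2}.
\]
By Lemma \ref{lem:facts}(ii) and the symmetry of $\mu$, this set contains at most $C\beta^3$ points of $V$. Taking $s=1$ shows $\Phi(0)\le\ln\beta+1/2$.

Thus $\Phi$ is a potential with $r=3/4$, $\kappa=128n/\alpha$ and $\ell=C\ln\beta$. Proposition \ref{prop:regret} gives the regret bound. By \eqref{eq:sandwich}, the polytope $\cP/(1+2\omega)$ lies between $(1-\epsilon)\cK$ and $\cK$.
\end{proof}

\begin{remark}
In terms of the number of sample points, the bound is $C\sqrt{\alpha^{-1}nT\ln\ln N}$, to be compared with \eqref{eq:exp2}. Also, playing on $\cP$ with $\epsilon=1/(2T)$ recovers the $\tilde\cO(\sqrt{nT})$ bound of \cite{KRAP21} on $\cK$ itself, without their smoothness and inclusion assumptions.
\end{remark}

For the Euclidean ball, randomness is not needed. Let $d=n+1$, identify $\R^n$ with the hyperplane $\one^\perp\subset\R^d$, and let $\Pi$ be the orthogonal projection onto it. For an integer $m\ge1$, call the elements of $\{0,\dots,m\}^d$ \emph{words}, and define
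\begin{equation}\tag{Standardized Grid}
V_m\triangleq\Big\{\frac{\Pi z}{|\Pi z|}:z\text{ a nonconstant word}\Big\},\qquad\cP_m\triangleq\conv(V_m)\subset\cB.
\end{equation}
The map $z\mapsto m\one-z$ shows that $\cP_m$ is symmetric. Every point of $V_m$ is a vertex, since it lies on the unit sphere.

The reason this polytope is easy is as follows. Maximizing $\ip\cdot\theta$ over $V_m$ amounts to rounding the coordinates of $\theta$ to a grid whose mesh and offset may be chosen freely. If many coordinates were close to a rounding threshold, a small change of the offset would do better. This is the effect of dithering in quantization, and it also appears in the lattice $A_n^*=\Pi\mathbb Z^d$ \cite{CS99}. In the proof it becomes an integration by parts in the offset.

\begin{theorem}[Explicit Polytopes]\label{th:explicit}
The inradius $r_m$ of $\cP_m$ satisfies $r_m^2\ge\max\{1-n/m^2,\ 1/(2+2\ln n)\}$, and
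\[
R_T^*(\cP_m)\le\frac C{r_m}\sqrt{nT\ln(nm)}\qquad\text{for all }T\ge1.
\]
In particular, $R_T^*(\cP_1)\le C\sqrt{nT}\ln n$. For $0<\epsilon\le1/2$ and $m=\lceil\sqrt{n/\epsilon}\,\rceil$, we have $(1-\epsilon)\cB\subset\cP_m\subset\cB$ and $R_T^*(\cP_m)\le C\sqrt{nT\ln(n/\epsilon)}$.
\end{theorem}
\begin{proof}
Write $\sigma=\sigma_{\cP_m}$.

\emph{The inradius.} Let $\theta\in\one^\perp$ be a unit vector. Its coordinates span an interval of length at most $\sqrt2$. Rounding $\frac m{\sqrt2}(\theta-\min_i\theta_i\,\one)$ gives a word $z$ with $|\frac{\sqrt2}m\Pi z-\theta|^2\le d/(2m^2)\le n/m^2$. Hence $\sigma(\theta)^2\ge1-n/m^2$. Next, testing $\theta$ against the indicator of its $k$ largest coordinates shows that its $k$-th largest positive coordinate is at most $\sigma(\theta)/\sqrt k$. The same holds for $-\theta$, so $1\le2\sigma(\theta)^2(1+\ln n)$.

\emph{The potential.} For a nonconstant word, $d|\Pi z|^2=\sum_{i<j}(z_i-z_j)^2$ is an integer in $[d-1,d^2m^2/4]$. So the set of meshes $\cH=\{0\}\cup\{1/|\Pi z|:z\text{ nonconstant}\}$ has at most $d^2m^2$ elements, all in $[0,2]$. For $h\in\cH$, $u\in\R$ and a word $z$, write $y=hz+u\one$. With $\zeta=1/(d\ln(m+1))$, let
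\[
\psi_{h,u}(\theta,s)=\zeta\ln\sum_z\exp\Big(\frac{\ip y\theta-\frac s2|y|^2}\zeta\Big).
\]
This exceeds $\max_z\{\ip y\theta-\frac s2|y|^2\}$ by an amount in $[0,1]$. Put $\omega=1/(8d^2m^2)$ and $b=\frac32\ln\frac1\omega+\frac12\ln d$, and define
\begin{equation}\label{eq:gridpotential}
\Phi(\theta)=b+\min_{s>0}\Big\{\ln\sum_{h\in\cH}\int_\R e^{\psi_{h,u}(\theta,s)}\,du+s\big(\tfrac12-\omega\big)-\ln s\Big\}.
\end{equation}

Let $\Pi z/|\Pi z|$ attain $\sigma(\theta)$. Keeping only this word and $h=1/|\Pi z|$, the integral is Gaussian, and the expression in braces is at least
\[
\sigma(\theta)-\omega s-\tfrac32\ln s-\tfrac12\ln d.
\]
Keeping only $h=0$, it is at least $(\frac12-\omega)s-\frac32\ln s-\frac12\ln d$. The second bound gives the growth required by Lemma \ref{lem:partial}. Joint convexity follows from H\"older's inequality, and smoothness from the Gaussian decay in $u$. Averaging the two bounds with weights $1-4\omega$ and $4\omega$, and using $\omega s\ge\frac32\ln(\omega s)$, we get
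\[
\Phi(\theta)\ge(1-4\omega)\,\sigma(\theta).
\]
By Lemma \ref{lem:ties}, at most $d^3m^3$ vertices satisfy $\ip v\theta>\Phi(\theta)$. Moreover $|y|^2\ge d\,\mathrm{dist}(u,[-2m,0])^2$, so taking $s=1$ gives $\Phi(0)\le b+2+\ln(|\cH|(2m+2))\le C\ln(nm)$. This proves (c) of Definition \ref{def:potential}.

\emph{The free mass.} Fix $\theta$ and the minimizer $s$ in \eqref{eq:gridpotential}. Draw $(h,u)$ with density proportional to $e^{\psi_{h,u}}$, and then $z$ with probability proportional to its term in the sum defining $\psi_{h,u}$. Lemma \ref{lem:partial} gives
\[
\nabla\Phi(\theta)=\E\,\Pi y,\qquad\E|y|^2=1-2\omega-2/s.
\]
Write $\Pi y=Lv$ with $L=|\Pi y|$ and $v\in V_m$, where $v$ is a fixed vertex if $L=0$. Take $\pi_\theta=\E[L\delta_v]$. Since $L\le(1+|y|^2)/2$ and $\E L^2\le1$,
\begin{equation}\label{eq:mass}
\rho_\theta=1-\E L\ge\omega+1/s,\qquad\E(L-1)^2\le2\rho_\theta.
\end{equation}
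This proves (a).

\emph{The Hessian.} We have $\nabla_\theta\psi_{h,u}=\E[\Pi y\mid h,u]$, whose covariance is at most $\E[L^2vv^\top]$. Using Lemma \ref{lem:partial} and $L^2\le2L+(L-1)^2$,
\[
\nabla^2\Phi(\theta)\preceq2S(\pi_\theta)+M_\theta,\qquad M_\theta\triangleq\E[(L-1)^2vv^\top]+\E\nabla_\theta^2\psi_{h,u}.
\]
Because $\sum_i\theta_i=0$, the sum over words factorizes:
\[
\psi_{h,u}=\sum_{i=1}^d\phi_h(\theta_i-su)-\frac{sd}2u^2,\qquad\phi_h(x)\triangleq\zeta\ln\sum_{k=0}^me^{(hkx-sh^2k^2/2)/\zeta}.
\]
The function $\phi_h$ is convex, with bounded first and second derivatives. Hence
\[
\tr\nabla_\theta^2\psi_{h,u}\le\sum_i\phi_h''(\theta_i-su)=\frac ds+\frac{\partial_u^2\psi_{h,u}}{s^2}.
\]
For each $h$, integration by parts gives
\[
\int(\partial_u^2\psi_{h,u})\,e^{\psi_{h,u}}du=-\int(\partial_u\psi_{h,u})^2e^{\psi_{h,u}}du\le0.
\]
So $\E\tr\nabla^2_\theta\psi_{h,u}\le d/s$, and \eqref{eq:mass} gives $\tr M_\theta\le(d+2)\rho_\theta$. Thus $\Phi$ is a potential with $r=r_m$, $\kappa=(n+3)/r_m^2$ and $\ell=C\ln(nm)$. Proposition \ref{prop:regret} concludes.
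\end{proof}

We now turn to the limits of such constructions.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $T\ge n^4$. Every body $\cK\subset\R^n$ satisfies
\[
R_T^*(\cK)\ge\frac{\vr(\cK)}C\sqrt{\frac{nT}{\ln n}}.
\]
If $\cK$ is a polytope with at most $F$ facets, then
\[
R_T^*(\cK)\ge\frac nC\sqrt{\frac T{\ln n\,\ln F}},
\]
and i.i.d.\ losses already force a pseudo-regret of at least $\frac n{C\ln F}\sqrt{T/\ln n}$.
\end{theorem}
\begin{proof}
Put $\cK$ in John position and fix a player. In both constructions the adversary draws a hidden vector $X$ and uses the loss distributions $\mathcal D_b$ of Lemma \ref{lem:info}, which have mean $-b/(4n)$. Let $\cF_t$ be generated by the player's random seed and the observations before round $t$, so that $a_t$ is $\cF_t$-measurable. Let $\bar x_t$ and $\Sigma_t$ be the mean and covariance of $X$ given $\cF_t$. They are functions of the past actions and observations, so the adversary knows them.

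\emph{Volume ratio.} Let $X$ be uniform on $\cK$. Since $\cB$ contains a cube of side $2/\sqrt n$, we have $v\triangleq(\vol\cK)^{1/n}\ge2\vr(\cK)/\sqrt n$. In round $t$, draw $c_t\sim\mathcal D_{b_t}$ with
\[
b_t=\tau(\Sigma_t+\lambda^2I)^{-1/2}(X-\bar x_t),\qquad\lambda=\frac v{2e\sqrt{2\pi e}},\qquad\tau=\frac n{60\sqrt{T\ln n}}.
\]
This is allowed because $|b_t|\le2\tau\sqrt n/\lambda\le23\tau n\le1/2$. As $\E[b_t\mid\cF_t]=0$, the expected loss of the player is zero.

The conditional mutual information between $X$ and the observation of round $t$ is at most the expected divergence of the observation from its law under $\mathcal D_0$. Since $\E[b_tb_t^\top\mid\cF_t]\preceq\tau^2I$, Lemma \ref{lem:info} bounds this by $8\tau^2\ln(n)/n\le n/T$. By the chain rule, the differential entropy of $X$ given $\cF_t$ is at least $n\ln v-n$. Gaussian laws maximize entropy for a given covariance, so the arithmetic-geometric mean and Jensen inequalities give
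\[
n\ln v-n\le\E\ln\det(2\pi e\Sigma_t)^{1/2}\le n\ln\Big(\frac{\sqrt{2\pi e}}n\,\E\tr\Sigma_t^{1/2}\Big).
\]
That is, $\E\tr\Sigma_t^{1/2}\ge2n\lambda$. Using $x^2/\sqrt{x^2+\lambda^2}\ge x-\lambda$ for $x\ge0$,
\[
-\E\ip{c_t}X=\frac\tau{4n}\,\E\tr\big(\Sigma_t(\Sigma_t+\lambda^2I)^{-1/2}\big)\ge\frac{\tau\lambda}4.
\]
Hence for some fixed value $X=x$, the resulting adversary forces an expected regret of at least $T\tau\lambda/4\ge nv\sqrt{T/\ln n}/C$ against the action $x$. This is the first claim.

\emph{Facets.} Since $\cB\subset\cK$, the gauge of $\cK$ is a maximum of at most $F$ linear forms of Euclidean norm at most $1$. So $\E\|G\|_\cK\le\sqrt{2\ln F}$, and $2\sqrt{2\ln F}\,\cK$ has Gaussian measure at least $1/2$. The Gaussian density is at most $1$, so $v\ge1/(C\sqrt{\ln F})$. This gives the second claim.

\emph{I.i.d.\ losses.} Now let $X$ be uniform on $\{-1,1\}^n$ and draw every loss from $\mathcal D_{\tau X}$, with $\tau=n/(60\sqrt{T\ln n\ln F})$. Again $|\tau X|\le1/2$. Let $P_x$ be the law of the seed and the observations when $X=x$, and let $x^{(i)}$ be $x$ with its $i$-th sign flipped. The chain rule and Lemma \ref{lem:info} give
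\[
\sum_{i=1}^n\KL(P_x\|P_{x^{(i)}})\le4\tau^2T\cdot\frac{8\ln n}n\le\frac n{100\ln F}.
\]
If a uniform sign selects one of two densities $p,q$, its posterior mean has second moment
\[
\frac12\int\frac{(p-q)^2}{p+q}\le\int(\sqrt p-\sqrt q)^2\le\KL(p\|q).
\]
Apply this to each coordinate of $X$ given the other coordinates and all the observations. Jensen's inequality then gives $\E|\bar x_t|^2\le n/(100\ln F)$. Since $|a_t|\le\sqrt n$, we get $\E\ip{a_t}X\le n/(10\sqrt{\ln F})$. On the other hand, $\E\sigma_\cK(X)\ge n/\E\|X\|_\cK\ge n/\sqrt{2\ln F}$, because $X$ is $1$-sub-Gaussian. The pseudo-regret, averaged over $X$, is therefore at least $\frac{T\tau}{4n}\cdot\frac n{2\sqrt{\ln F}}$, which is the last claim.
\end{proof}

\begin{corollary}[Facets versus Pseudo-Regret]\label{cor:facets}
Let $2n\le F\le2^n$ and $T\ge n^4$. With the infimum taken over symmetric polytopes in $\R^n$ with at most $F$ facets,
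\[
\frac1{C\sqrt{\ln n}}\cdot n\sqrt{\frac T{\ln F}}\ \le\ \inf_\cP R_T^*(\cP)\ \le\ C\sqrt{\ln n}\cdot n\sqrt{\frac T{\ln F}}.
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{th:lower}. Let $k=\lfloor\log_2(F/n)\rfloor$, and let $\cP$ be a product of $\lceil n/k\rceil$ cross-polytopes of dimension at most $k$. It has at most $n2^k\le F$ facets and at most $(2k)^{2n/k}$ vertices. By \eqref{eq:exp2}, $R_T^*(\cP)\le5n\sqrt{T\ln(2k)/k}$. Finally, $\ln F\le\ln n+2k$ and $k\le n$ give $\ln(2k)/k\le C\ln n/\ln F$.
\end{proof}

\begin{remark}
For a symmetric polytope with $N$ vertices and $F$ facets and for $T\ge n^4$, Theorem \ref{th:lower} and \eqref{eq:exp2} read
\[
\frac n{C\ln n\,\ln F}\le\frac{R_T^*(\cP)^2}{nT}\le12\ln N.
\]
Up to the factor $\ln n$, the two ends form the Figiel--Lindenstrauss--Milman inequality $\ln N\ln F\ge n/C$ \cite{FLM77}. The pseudo-regret thus lies between the two sides of that inequality, and Theorem \ref{th:explicit} shows that it can be far below the upper one.
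\end{remark}

\subsection{Technical Lemmas}\label{ssec:tech}
The first two lemmas use the notation of Section \ref{ssec:algo}. Lemma \ref{lem:smooth} shows that the smoothed Hessian bound varies slowly, and Lemma \ref{lem:onestep} controls one step of Algorithm \ref{algo}. Lemmas \ref{lem:ties} and \ref{lem:info} serve Theorems \ref{th:explicit} and \ref{th:lower} respectively.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $H_\theta=2S(\pi_\theta)+M_\theta$. Then $\bar\Phi(0)\le2\ell$, and for all $\theta,\Delta\in\R^n$,
\[
\nabla^2\bar\Phi(\theta+\Delta)\preceq\bar H_{\theta+\Delta}\preceq e^{3\sqrt\kappa|\Delta|}\big(\bar H_\theta+e^{-\ell}I\big).
\]
\end{lemma}
\begin{proof}
We have $\tr\nabla^2\Phi(\theta)\le\tr H_\theta\le2\kappa\le e^\ell$. The heat equation gives $\bar\Phi(0)\le\Phi(0)+\tau^2\kappa\le2\ell$. The first matrix inequality is the average of Definition \ref{def:potential}(b).

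For the second, let $q=|\Delta|/\tau>0$, so that $\sqrt\kappa|\Delta|=q\sqrt\ell$. If $q\ge\sqrt\ell$, the right-hand side dominates $e^\ell I$ and we are done. Otherwise, write $\bar H_{\theta+\Delta}=\E[e^LH_{\theta+\tau G}]$ with $L=\ip G\Delta/\tau-q^2/2$. The event $L\le3q\sqrt\ell$ contributes at most $e^{3q\sqrt\ell}\bar H_\theta$. Under the law tilted by $e^L$, the variable $L$ is $\mathcal N(q^2/2,q^2)$, so the complementary event has probability at most $e^{-2\ell}$. It contributes at most $e^{-\ell}I$.
\end{proof}

\begin{lemma}[One Step Upper Bound]\label{lem:onestep}
For every $\theta$, we have $\ln W(\theta)-\ln W(0)\ge\sigma_\cP(\theta)-5\ell$. Moreover, there is a matrix $M'_\theta\succeq0$ with $\tr M'_\theta\le7\kappa\lambda_\theta$ such that for all $\Delta$,
\[
\ln W(\theta+\Delta)-\ln W(\theta)\le\int\ip x\Delta\,d\nu_\theta(x)+e^{4\sqrt\kappa|\Delta|}\,\Delta^\top\big(4S(\nu_\theta)+M'_\theta\big)\Delta.
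\]
\end{lemma}
\begin{proof}
Expanding \eqref{eq:W} gives
\begin{equation}\label{eq:expand}
W(\theta)=\big(1-2\delta|A(\theta)|\big)e^{\bar\Phi(\theta)}+\delta\sum_{v\in A(\theta)}\big(e^{\ip v\theta}+e^{2\bar\Phi(\theta)-\ip v\theta}\big).
\end{equation}
Hence $W(\theta)\ge\delta e^{\ip v\theta}$ for $v\in A(\theta)$. For the other $v\in V$, we have $W(\theta)\ge e^{\bar\Phi(\theta)}\ge e^{\ip v\theta}$. So $\ln W\ge\sigma_\cP-3\ell$. If $\bar\Phi(0)\ge0$, then $A(0)$ is empty and $W(0)\le e^{2\ell}$. Otherwise \eqref{eq:expand} gives $W(0)\le1$. This proves the first claim.

The function $x\mapsto\cosh(\max(x,0))-1$ has a locally Lipschitz derivative. So $W$ is $C^1$ with a locally Lipschitz gradient, and along any line its first two derivatives are obtained, almost everywhere, by differentiating \eqref{eq:expand} with $A$ held fixed. In particular $\nabla W(\theta)=W(\theta)\int x\,d\nu_\theta$.

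Let $\theta'$ lie on the segment $[\theta,\theta+\Delta]$, and put $D=\sqrt\kappa|\Delta|$ and $z=\nabla\bar\Phi(\theta')\in\cP$. We use $|2z-v|^2\le9\kappa$, $|A(\theta')|\le e^\ell$, and $e^{-r_v(\theta')}\le1$ on $A(\theta')$. They give
\[
e^{-\bar\Phi(\theta')}\nabla^2W(\theta')\preceq\nabla^2\bar\Phi(\theta')+zz^\top+9\delta\kappa e^\ell I+\delta\sum_{v\in A(\theta')}e^{r_v(\theta')}vv^\top.
\]
Since $zz^\top\preceq S(\bar\pi_{\theta'})$, the first two terms sum to at most $2\bar H_{\theta'}$. The functions $\bar\Phi$ and $\ip v\cdot$ are $\sqrt\kappa$-Lipschitz, and $\delta e^{r_v(\theta)}\le p_v+\delta$ for every $v\in V$. So the last term is at most $e^{2D}(\sum_vp_vvv^\top+\delta\kappa e^\ell I)$. By Lemma \ref{lem:smooth} and $10\delta\kappa e^\ell\le3e^{-\ell}$,
\[
\nabla^2W(\theta')\preceq e^{4D}e^{\bar\Phi(\theta)}\Big(4S(\bar\pi_\theta)+\sum_vp_vvv^\top+2\bar M_\theta+5e^{-\ell}I\Big).
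\]
Set $M'_\theta=\frac{e^{\bar\Phi(\theta)}}{2W(\theta)}(2\bar M_\theta+5e^{-\ell}I)$. As $p_*\ge1/2$, the right-hand side is at most $2e^{4D}W(\theta)(4S(\nu_\theta)+M'_\theta)$. We have $\tr\bar M_\theta\le\kappa\bar\rho_\theta$ and $ne^{-\ell}\le\kappa\bar\rho_\theta$, so \eqref{eq:nu} gives $\tr M'_\theta\le7\kappa\lambda_\theta$. Taylor's formula for $W$ and $\ln x\le x-1$ finish the proof.
\end{proof}

The next proof rounds a midpoint up and down, a device from discrete convex analysis \cite{Mur03}.

\begin{lemma}[Few Near Ties]\label{lem:ties}
Let $\omega=1/(8d^2m^2)$ and $\theta\in\one^\perp$. At most $d^3m^3$ vertices $v\in V_m$ satisfy $\ip v\theta>(1-4\omega)\sigma_{\cP_m}(\theta)$.
\end{lemma}
\begin{proof}
On nonconstant words, the pair $(\sum_iz_i,|\Pi z|)$ takes at most $d^3m^3$ values. Let $z\neq z'$ share this pair, put $L=|\Pi z|$, and let $v,v'$ be the corresponding vertices. It suffices to show that $v$ and $v'$ cannot both satisfy the inequality.

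Let $z^+$ and $z^-$ be the words obtained by rounding $(z+z')/2$ up and down. Then $z^++z^-=z+z'$, and $z^+-z^-$ is the indicator of the $k$ odd coordinates of $z-z'$. Since $z-z'$ is a nonzero integer vector in $\one^\perp$,
\[
|\Pi(z-z')|^2-|\Pi(z^+-z^-)|^2=|z-z'|^2-k+k^2/d\ge1/d.
\]
The parallelogram identity and $4dL^2\le d^2m^2$ now give
\[
\big(|\Pi z^+|+|\Pi z^-|\big)^2\le2|\Pi z^+|^2+2|\Pi z^-|^2\le4L^2-1/d\le4L^2(1-4\omega)^2.
\]
Every word $w$ satisfies $\ip{\Pi w}\theta\le|\Pi w|\,\sigma_{\cP_m}(\theta)$. Therefore $\ip{v+v'}\theta=\ip{\Pi z^++\Pi z^-}\theta/L\le2(1-4\omega)\sigma_{\cP_m}(\theta)$.
\end{proof}

The last lemma says that one real observation reveals no more than about $\ln n$ coordinates' worth of information on the mean loss. Trace bounds of this kind are used in estimation under communication constraints \cite{BHO20}. Continuous noise is necessary on convex action sets, as observed in \cite{Sha15}.

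\begin{lemma}[Information in One Observation]\label{lem:info}
Let $\cK$ be in John position. There are distributions $\mathcal D_b$ on $\cK^\circ$, indexed by $b\in\frac12\cB$, with mean $-b/(4n)$ and the following property. For every $a\in\R^n$ there is a matrix $\mathcal I_a\succeq0$ with $\tr\mathcal I_a\le8\ln(n)/n$ such that the laws $P_{a,b}$ of $\ip ca$ under $c\sim\mathcal D_b$ satisfy
\[
\KL(P_{a,b}\|P_{a,b'})\le(b-b')^\top\mathcal I_a(b-b').
\]
\end{lemma}
\begin{proof}
Take $u_j,p_j$ from Lemma \ref{lem:facts}(i). Draw an index $J$ with law $(p_j)$, and then $U\in[-1,1]$ with density $x\mapsto\frac12(1-\ip{u_J}b\,\mathrm{sign}\,x)$. Independently, draw $Z$ uniformly in $[-\frac1n,\frac1n]^n\subset n^{-1/2}\cB\subset\cK^\circ$. Let $\mathcal D_b$ be the law of $c=\frac12(Uu_J+Z)\in\cK^\circ$. Since $\E[U\mid J]=-\frac12\ip{u_J}b$, its mean is $-b/(4n)$.

The case $a=0$ is trivial, so by scaling assume $|a|=1$. Given $J=j$, the observation lies in $[-1,1]$ and has a density $f_j+\ip{u_j}bg_j$, where $f_j,g_j$ do not depend on $b$ and $|g_j|\le f_j$. The density $f_j$ is even and log-concave, so $f_j(y)\le1/(2|y|)$. Some coordinate of $a$ is at least $n^{-1/2}$ in absolute value, and the corresponding coordinate of $Z$ ensures $f_j\le n^{3/2}$. Hence
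\[
\int\max_jf_j\le1+\ln(2n^{3/2})\le4\ln n.
\]
Let $f=\sum_jp_jf_j$ and $\Gamma=\sum_jp_jg_ju_j$. The density of $P_{a,b}$ is $f+\ip\Gamma b\ge f/2$. For a unit vector $w$, Cauchy--Schwarz gives
\[
\ip\Gamma w^2\le\Big(\sum_jp_jg_j^2\Big)\Big(\sum_jp_j\ip{u_j}w^2\Big)\le\frac fn\max_jf_j.
\]
So $\mathcal I_a=2\int\Gamma\Gamma^\top/f$ has trace at most $8\ln(n)/n$. Bounding $\KL$ by the $\chi^2$-divergence gives the claim.
\end{proof}

\section{Conclusion}
Strong convexity is a sufficient condition for the rate $\sqrt{nT}$, but the rate survives the loss of all curvature. Every strongly convex body has polytopal approximations that keep it at all horizons, at a cost logarithmic in the accuracy. For these polytopes, what enters the bound is the number of vertices that rise above a smooth potential in a single direction, and not the total number of vertices. The number of facets, in contrast, is a true obstruction: a pseudo-regret of $\sqrt{nT}\,\mathrm{polylog}(n)$ requires $\exp(n/\mathrm{polylog}(n))$ of them.

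Two questions remain. First, the sharp trade-off of Corollary \ref{cor:facets} uses an adaptive adversary. For oblivious adversaries we only prove the bound with $\ln F$ in place of $\sqrt{\ln F}$, which is tight up to logarithms when $F$ is polynomial in $n$. Second, we have not studied running time. The potential \eqref{eq:gridpotential} involves polynomially many one-dimensional integrals, so an efficient implementation on $\cP_m$ seems plausible.

\appendix
\section{The Cram\'er Transform of a Strongly Convex Set}\label{app}
We prove here the estimates used in Theorem \ref{th:approx}. Part (i) is the Pr\'ekopa--Leindler argument for uniformly convex norms of \cite{BL00}.

\begin{lemma}\label{lem:cramer}
Let $\cK$ be $\alpha$-strongly convex and in John position. Let $\omega=\sqrt{n/\beta}\le1/4$, and let $\mu,X,\Lambda,g,\cZ$ be as in \eqref{eq:cramer}.
\begin{enumerate}[label=(\roman*)]
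\item For all $\xi,u$, we have $u^\top\nabla^2\Lambda(\xi)u\le8\sigma_\cK(u)^2/\alpha$ and $\tr\nabla^2\Lambda(\xi)\le8n/\alpha$.
\item For $x\ge0$, $\mathbb P(\|X\|_\cK>\omega+x)\le e^{-\beta x^2/2}$. Moreover $(1-\omega)\cK\subset\cZ\subset(1+\omega)\cK$.
\item The function $g$ is smooth and nonnegative, and $\sigma_\cK(\nabla g(x))\le5$ for $x\in2\cK$.
\item For $\theta\neq0$, $\mu\{y:\ip\theta y\ge\sigma_\cZ(\theta)\}\ge\sqrt{\alpha/\beta}\;e^{-\beta/2}/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_\cK$ and $f=\frac12\|\cdot\|^2$.

(i) We first show that
\begin{equation}\label{eq:fsc}
f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\ge\tfrac\alpha{32}\|x-y\|^2.
\end{equation}
By homogeneity and symmetry, assume $\|x\|=1\ge\|y\|=r$, and put $q=\|rx-y\|$. By \eqref{eq:midpoint}, $\|rx+y\|\le2r-\alpha q^2/4$. Adding $(1-r)x$ gives $\|\frac{x+y}2\|\le\frac{1+r}2-\frac{\alpha q^2}8$, hence $\|\frac{x+y}2\|^2\le(\frac{1+r}2)^2-\frac{\alpha q^2}{16}$. The left-hand side of \eqref{eq:fsc} is thus at least $\frac{(1-r)^2}4+\frac{\alpha q^2}{16}\ge\frac\alpha{32}(1-r+q)^2$, and $1-r+q\ge\|x-y\|$.

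By \eqref{eq:fsc}, for $z=(x+y)/2$,
\[
\tfrac12\big(\ip{\xi+u}x-f(x)\big)+\tfrac12\big(\ip{\xi-u}y-f(y)\big)\le\ip\xi z-f(z)+4\sigma_\cK(u)^2/\alpha.
\]
Multiply by $\beta$, exponentiate, and apply the Pr\'ekopa--Leindler inequality. This gives $\Lambda(\xi+u)+\Lambda(\xi-u)-2\Lambda(\xi)\le8\sigma_\cK(u)^2/\alpha$, which implies the Hessian bound. The trace bound follows from Lemma \ref{lem:facts}(i), since $\tr M=n\sum_jp_ju_j^\top Mu_j$ for any matrix $M$.

(ii) By homogeneity of volume, $\sqrt\beta\|X\|$ has the law of $|G|$. So $\E\|X\|\le\omega$, and Gaussian concentration gives both the tail bound and $\Lambda(\xi)\le\omega\sigma_\cK(\xi)+\frac12\sigma_\cK(\xi)^2$. Conversely, translating the integral that defines $\Lambda$ by $x$ and using Jensen's inequality with $\E X=0$,
\[
\Lambda(\xi)\ge\ip\xi x-\E[f(X+x)-f(X)]\ge\ip\xi x-\tfrac12(\|x\|+\omega)^2.
\]
Taking conjugates, we obtain the inclusions from
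\begin{equation}\label{eq:gbounds}
\tfrac12\max(\|x\|-\omega,0)^2\le g(x)\le\tfrac12(\|x\|+\omega)^2.
\end{equation}

(iii) The function $\Lambda$ is smooth and superlinear, with a positive definite Hessian. So $\nabla\Lambda$ is a diffeomorphism of $\R^n$ with inverse $\nabla g$. For $x,y\in2\cK$, convexity and \eqref{eq:gbounds} give $\ip{\nabla g(x)}y\le g(x+y)\le10$.

(iv) Let $x$ maximize $\ip\theta\cdot$ on $\cZ$. Then $g(x)=1/2$, and $\xi=\nabla g(x)$ is a positive multiple of $\theta$. The tilted law $d\mu_\xi(y)=e^{\beta(\ip\xi y-\Lambda(\xi))}d\mu(y)$ is log-concave with mean $x$. Under it, $Y=\beta\ip\xi{y-x}$ is centered and log-concave. By (i) and (iii), its variance is $\beta\,\xi^\top\nabla^2\Lambda(\xi)\xi\le200\beta/\alpha$.

Let $U(z)=\mu_\xi(Y\ge z)$ and $k=30\sqrt{\beta/\alpha}\ge1$. Chebyshev's inequality gives $U(-k)\ge3/4$. By Lemma \ref{lem:facts}(iii),
\[
\frac{U(1)}{U(0)}\le\Big(\frac{U(0)}{U(-k)}\Big)^{1/k}\le\Big(\frac{1-1/e}{3/4}\Big)^{1/k}\le e^{-1/(6k)},
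\]
and so $U(0)-U(1)\ge1/(Ck)$. Finally, the halfspace in (iv) is $\{Y\ge0\}$, and
\[
\mu(Y\ge0)=e^{-\beta g(x)}\int_{Y\ge0}e^{-Y}d\mu_\xi\ge e^{-\beta/2-1}\big(U(0)-U(1)\big).\qedhere
\]
\end{proof}

\end{document}
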